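# Exact Rates for the Round Elimination Game in One-Way Quantum Communication without Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *round elimination game* $f^{(k)}$ of a relation $f$, Alice holds $x_1,\dots,x_k$. Bob holds an index $j$, the prefix $x_1,\dots,x_{j-1}$ and an input $y$, and must solve $f$ on $(x_j,y)$. We determine the amortized one-way quantum cost of this game when the players share coins but no entanglement. For every relation on finite sets and every error $\epsilon\in(0,1)$,
$$\lim_{k\to\infty}\frac{\mathsf Q^1_\epsilon(f^{(k)})}{k}=\mathsf{IC}_\epsilon(f),$$
the least Holevo information of a message that solves one instance. This is exactly twice the rate with prior entanglement, so in the limit entanglement gives nothing beyond superdense coding.

The prefix is responsible for this, although it says nothing about the instance Bob must solve. For a total Boolean function on $O(n^4)$ bits, we show that the game costs $O(n^4+k\log n)$ qubits with the prefix and $\Theta(kn)$ qubits without it. For classical or entanglement-assisted protocols computing a function, the prefix is worth only a constant factor.

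Finally, we give a partial Boolean function for which the game costs $\Theta(n+k\log n)$ qubits for every $k$. Thus $n/\log n$ instances cost no more than one, up to a constant factor. No Boolean function allows an asymptotically larger saving.

## 1 Introduction

Let $f\subseteq\mathcal X\times\mathcal Y\times\mathcal Z$ be a relation. In a one-way protocol for $f$, Alice sends a message that depends on $x$, and Bob, who knows $y$, outputs some $z$ with $(x,y,z)\in f$. We write $\mathsf Q^1_\epsilon(f)$ for the number of qubits needed for worst-case error $\epsilon$ when the players share only random coins. We write $\mathsf Q^{1,\mathsf{ent}}_\epsilon(f)$ when they share entanglement. The default error is $1/3$.

### 1.1 The round elimination game

Besides the Direct Sum problem $f^{\oplus k}$, in which Bob solves $k$ instances, there are two problems in which he solves one instance out of $k$.

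**Definition 1.** In the game $f^{[k]}$, Alice receives $x_1,\dots,x_k\in\mathcal X$. Bob receives $j\in[k]$ and $y\in\mathcal Y$, and must output $z$ with $(x_j,y,z)\in f$. The game $f^{(k)}$ is the same, except that Bob also receives $x_1,\dots,x_{j-1}$.

In every model, $f^{(k)}$ is no harder than $f^{[k]}$, which is no harder than $f^{\oplus k}$.

**Previous works.** The game $f^{(k)}$ is due to Miltersen, Nisan, Safra and Wigderson [MNSW98]. It was studied for quantum protocols by Sen and Venkatesh [SV01] and by Jain, Radhakrishnan and Sen [JRS08], who call it $f^{(k),A}$.

By the chain rule, a $q$-qubit message carries $O(q/k)$ bits of information about a typical $x_j$, even given the prefix. The compression theorem of [JRS08] turns this into a short message for one instance. For a function $f$, both games therefore have entanglement-assisted cost $\Theta(k\,\mathsf Q^{1,\mathsf{ent}}(f))$, and the classical public-coin analogue also holds.

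This compression consumes prior entanglement, as do the theorems that identify quantum information with amortized communication [BHLSW05, Tou14]. Without shared resources, the rate for visible compression of mixed states is a regularized entanglement of purification [Hay06]. The distinction matters: Anselm, Kundu, Lalonde and Nayak [AKLN26] recently found a total Boolean function on $N$ bits with $\mathsf Q^{1,\mathsf{ent}}=O(\log N)$ and $\mathsf Q^1=\Theta(N^{1/3})$.

We ask what the game costs without entanglement, and whether the prefix is then still irrelevant. We know of no earlier work on either question.

**Our results.** Let $\mathsf{IC}_\epsilon(f)$ be the infimum of the Holevo capacity of a message, of any finite length, that solves $f$ with error $\epsilon$ (Definition 2).

**Result 1 (Exact rate).** *For every relation $f$ on finite sets and every $\epsilon\in(0,1)$,*
$$\lim_{k\to\infty}\frac{\mathsf Q^1_\epsilon(f^{(k)})}{k}=\mathsf{IC}_\epsilon(f)=2\lim_{k\to\infty}\frac{\mathsf Q^{1,\mathsf{ent}}_\epsilon(f^{(k)})}{k}.$$
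*For a function, possibly partial, and $\epsilon=1/3$, this number is $\Theta(\mathsf Q^{1,\mathsf{ent}}(f))$.*

So the entanglement-assisted one-way complexity of a function is, up to constants, an amortized complexity in a model that has no shared entanglement.

Alice sends one large register that stands in for Bob's half of the entanglement, and encodes all the instances on it, one on top of another. Bob uses the prefix to undo the layers above the one he needs. This resembles chained *bits-back coding* in classical data compression [FH97, TBB19]. Nested subspaces also occur, in a zero-error setting, in Haviv's formula for the orthogonality dimension of a lexicographic graph product [Hav19].

### 1.2 Direct Sum without the prefix

Result 1 fails by an exponential margin if the prefix is withheld.

**Result 2 (Value of the prefix).** *For all large $n$ of the form $2^r-1$, there is a total Boolean function $f$ on $O(n^4)$-bit inputs such that, for all $k\ge1$,*
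$$\mathsf Q^1(f^{[k]})=\Theta(kn),\qquad \mathsf Q^1(f^{(k)})=O(n^4+k\log n).$$

**Remarks.**

1. The function is the Shifted Equality function of [AKLN26], over a larger group. Result 2 gives $\mathsf Q^1(f^{\oplus k})=\Omega(kn)$ for every $k$, which extends their one-instance lower bound to a Direct Sum theorem.
2. The usual information argument cannot prove this. It is unaffected by the prefix, and so gives only $\Omega(k\log n)$.

### 1.3 Many instances for the price of one

**Result 3 (Largest possible saving).** *Every Boolean function $f$, possibly partial, with $\mathsf Q^1(f)=q\ge1$ satisfies $\mathsf Q^1(f^{(k)})=\Omega(q+k\log q)$. For all large $n$ there is a partial Boolean function $f$ on $O(n^2)$-bit inputs such that, for all $k\ge1$,*
$$\mathsf Q^1(f^{(k)})=\Theta(n+k\log n).$$

This needs a one-instance lower bound that matches the size of the large register, which the bound of [AKLN26] does not do. We obtain it from an entropy inequality valid in small dimension: for random elements $a,b$ of a quasirandom group, the information about $a$, $b$ and $ab$ adds up as if the three were independent.

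### 1.4 Organization of the paper

Section 2 lists the facts we use. Sections 3, 4 and 5 prove Results 1, 2 and 3 respectively.

## 2 Preliminaries

### 2.1 Information theory

All registers are finite-dimensional, and $\log$ has base 2. We write $S$ for von Neumann entropy and $I$ for mutual information. For matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert–Schmidt norms.

We use the chain rule, data processing, Pinsker's inequality, the gentle measurement lemma and the Gibbs inequality
$$\operatorname{Tr}\rho(H-\ln\rho)\le\ln\operatorname{Tr}e^H .$$
After a $q$-qubit message, Bob's registers have at most $q$ bits of information about Alice's classical input. With prior entanglement the bound is $2q$.

**Fact 1 (Multivariate Golden–Thompson inequality [SBT17]).** There is a probability measure $\nu$ on $\mathbb R$ such that, for all Hermitian $H_1,\dots,H_N$,
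$$\operatorname{Tr}\exp\Big(\sum_i H_i\Big)\le\int\big\|e^{zH_1}\cdots e^{zH_N}\big\|_2^2\,d\nu(\tau),\qquad z=\frac{1+\mathrm i\tau}{2}.$$

This is Corollary 3.3 of [SBT17] with $p=2$, followed by Jensen's inequality.

### 2.2 Communication complexity

Relations have at least one valid output on each input. A partial function is a relation that allows every output outside its promise.

**Definition 2.** An *$\epsilon$-encoding* of $f$ consists of states $\{\rho_x\}_{x\in\mathcal X}$ on a register $M$ and a measurement for each $y$. Measuring $\rho_x$ must give a valid output for $(x,y)$ with probability at least $1-\epsilon$. For a distribution $\mu$ on $\mathcal X$, put
$$I_\mu(\rho)=S(\mathbb E_\mu\rho_x)-\mathbb E_\mu S(\rho_x).$$
The *capacity* of the encoding is $\max_\mu I_\mu(\rho)$. We let $\mathsf{IC}_\epsilon(f)$ be the infimum of the capacities of all $\epsilon$-encodings.

A *flagged mixture* of encodings chooses one of them at random, independently of $x$, and appends its name. Both $I_\mu$ and the error on each input are affine under flagged mixtures.

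**Fact 2 (Message compression [JRS08], with Yao's principle).** For $\delta>0$ with $\epsilon+\delta<1/2$,
$$\mathsf Q^{1,\mathsf{ent}}_{\epsilon+\delta}(f)=O\big((\mathsf{IC}_\epsilon(f)+1)/\delta^3\big).$$

**Fact 3 ([SZ08]).** The acceptance probability of an entanglement-assisted protocol with $c\ge1$ qubits can be approximated to any fixed accuracy by a classical public-coin simultaneous-message protocol with $2^{O(c)}$ bits.

### 2.3 Miscellaneous

**Fact 4 (Minimax [Fan53]).** If $\mathcal F$ is a convex set of continuous concave functions on a finite-dimensional simplex, then $\inf_{F\in\mathcal F}\max_\mu F(\mu)=\sup_\mu\inf_{F\in\mathcal F}F(\mu)$.

**Fact 5 (Quasirandom groups [Gow08, BNP08]).** Suppose every nontrivial irreducible representation of a finite group $G$ has dimension at least $D$. Then for all $\psi_1,\psi_2,\psi_3:G\to\mathbb C$,
$$\Big|\mathbb E_{a,b}\,\psi_1(a)\psi_2(b)\psi_3(ab)-\prod_i\mathbb E\psi_i\Big|\le D^{-1/2}\prod_i\max|\psi_i|.$$
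For $G=\mathrm{SL}_2(\mathbb F_p)$ with $p\ge5$ prime, one may take $D=(p-1)/2$.

## 3 Stacking Messages and the Exact Rate

### 3.1 Stacking

Let $E$ and $C$ be registers, and let $\pi$ be the maximally mixed state on $E$.

**Lemma 1 (Stacking).** *Let $V_x:E\to C\otimes E$, for $x\in\mathcal X$, be isometries. Using shared coins, Alice can encode $x_1,\dots,x_k$ in one copy of $E$ and $k$ copies of $C$ with the following property. For every $j$, Bob can use $x_1,\dots,x_{j-1}$ to extract a state whose average over the coins is exactly $V_{x_j}\pi V_{x_j}^\dagger$.*

*Proof.* The coins specify independent uniform Weyl (generalized Pauli) operators $W_1,\dots,W_k$ on $E$.

> **Alice:** Prepares $E$ in a fixed state. For $i=k,k-1,\dots,1$, applies $W_i$ to $E$ and then applies $V_{x_i}$, which creates a register $C_i$. Sends $E,C_1,\dots,C_k$.
>
> **Bob:** For $i=1,\dots,j-1$, inverts $V_{x_i}$ on $C_iE$ and then applies $W_i^\dagger$. Keeps $C_jE$.

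Bob reverses Alice's last $j-1$ steps exactly. He therefore holds $V_{x_j}W_j\sigma W_j^\dagger V_{x_j}^\dagger$, where $\sigma$ is the reduced state of $E$ before her step $j$. Since $\sigma$ does not depend on $W_j$, the average of $W_j\sigma W_j^\dagger$ is $\pi$. ∎

### 3.2 Flattening

Every encoding can be brought to this form on long blocks, with the size of $C$ governed by its capacity.

**Lemma 2 (Flattening).** *Let $\{\rho_x\}$ be states on $M$ with capacity $\chi$, and let $\delta>0$. For every large $b$ there are*

- *registers $E$ and $C$, where $C$ has at most $b(\chi+\delta)$ qubits,*
- *isometries $V_{\mathbf x}:E\to C\otimes E$ for $\mathbf x\in\mathcal X^b$, and*
- *a channel $\mathcal D$ from $C\otimes E$ to $M^{\otimes b}$,*

*such that for all $\mathbf x$ and $i$, the $i$-th marginal of $\mathcal D(V_{\mathbf x}\pi V_{\mathbf x}^\dagger)$ is within $\delta$ of $\rho_{x_i}$ in trace norm.*

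*Proof.* All $o(\cdot)$ terms refer to $b\to\infty$ and are uniform in $\mathbf x$. Append $\lceil\sqrt b\rceil$ copies of each letter to $\mathbf x$. The new string has length $b'=b+o(b)$. Let $\mu$ be its empirical distribution, let $n_a=b'\mu(a)$, and let $\bar\rho=\mathbb E_\mu\rho_a$.

*A flat state with the right marginals.* Fix an eigenbasis of each $\rho_a$. Round its eigenvalues to multiples of $1/n_a$ to obtain a state $\rho'_a$ with $\|\rho'_a-\rho_a\|_1=o(1)$.

Consider the products of eigenvectors in which, among the positions holding $a$, each eigenvector of $\rho_a$ occurs with exactly the frequency prescribed by $\rho_a'$. Let $P$ project onto their span. Its rank $R$ is a product of multinomial coefficients that depends only on $\mu$, and
$$\log R\ge b'\,\mathbb E_\mu S(\rho_a)-o(b).$$
At a position holding $a$, the marginal of $P/R$ is $\rho'_a$.

*A common subspace.* Choose $\eta$ with $-\log(1-\eta)=\delta/4$, and put $\sigma=(1-\eta)\bar\rho+\eta I/\dim M$. Let $\Pi$ project onto the eigenspaces of $-\log\sigma^{\otimes b'}$ with eigenvalue at most $b'(S(\bar\rho)+\delta/2)$. Then $\Pi$ depends only on $\mu$, and
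$$\log\operatorname{rank}\Pi\le b'(S(\bar\rho)+\delta/2).$$
On each of the product vectors above, the observable $-\log\sigma^{\otimes b'}$ is a sum of independent bounded variables. Its mean is
$$-b'\operatorname{Tr}\bar\rho\log\sigma+o(b)\le b'(S(\bar\rho)+\delta/4)+o(b).$$
Chebyshev's inequality gives $\operatorname{Tr}(\Pi P)/R=1-o(1)$.

*The isometries.* Let $J$ map $\mathbb C^R$ isometrically onto the range of $P$. The map
$$J'\psi=\Pi J\psi\ \oplus\ (I-J^\dagger\Pi J)^{1/2}\psi$$
is an isometry into $\operatorname{range}\Pi\oplus\mathbb C^R$. Since $I_\mu(\rho)\le\chi$, this space embeds in $C_0\otimes\mathbb C^R$, where $C_0$ has $b(\chi+\delta/2)+o(b)$ qubits. Choose the embedding to depend only on $\mu$.

Let $\dim E$ be a common multiple of the finitely many values of $R$. For each $\mu$, fix a factorization $E=\mathbb C^R\otimes E_\mu$. Let $C$ consist of $C_0$ and $O(\log b)$ qubits naming $\mu$, and set $V_{\mathbf x}=|\mu\rangle\otimes J'\otimes I_{E_\mu}$.

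The channel $\mathcal D$ reads $\mu$, discards $E_\mu$, and tests whether the state lies in the summand $\operatorname{range}\Pi$. If so, it keeps the state as a state on $M^{\otimes b'}$. Otherwise it substitutes a fixed state. The result is $\Pi P\Pi/R$ plus a positive operator of trace $o(1)$. By gentle measurement, this is within $o(1)$ of $P/R$. Finally $\mathcal D$ discards the appended positions. ∎

### 3.3 The exact rate

**Theorem 1.** *Let $f$ be a relation on finite sets and let $\epsilon\in(0,1)$. Then $\mathsf Q^1_\epsilon(f^{(k)})\ge k\,\mathsf{IC}_\epsilon(f)$ for all $k$, and*
$$\lim_{k\to\infty}\frac{\mathsf Q^1_\epsilon(f^{(k)})}k=\mathsf{IC}_\epsilon(f),\qquad 
\lim_{k\to\infty}\frac{\mathsf Q^{1,\mathsf{ent}}_\epsilon(f^{(k)})}k=\lim_{k\to\infty}\frac{\mathsf Q^{1,\mathsf{ent}}_\epsilon(f^{[k]})}k=\frac{\mathsf{IC}_\epsilon(f)}2 .$$

*Proof.* **Lower bounds.** This part is the standard chain rule argument. Take a $q$-qubit protocol for $f^{(k)}$. Let $B$ consist of the message and Bob's part of the shared resource.

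Given $\mu$, define $\rho_x$ as follows. Choose $j$ uniformly, set $X_j=x$, draw the other $X_i$ independently from $\mu$, and output $(j,X_{<j},B)$. This is an $\epsilon$-encoding of $f$. With all $X_i$ drawn from $\mu$,
$$I_\mu(\rho)=\frac1k\sum_jI(X_j:B\mid X_{<j})=\frac1k I(X_1\cdots X_k:B).$$
This is at most $q/k$ without entanglement and at most $2q/k$ with it.

By flagged mixing, the functions $\mu\mapsto I_\mu(\rho)$ of $\epsilon$-encodings form a convex set. They are continuous and concave. Fact 4 gives $\mathsf{IC}_\epsilon(f)\le q/k$ and $\mathsf{IC}_\epsilon(f)\le2q/k$ respectively.

**Upper bound without entanglement.** Fix $\eta\in(0,1)$ and an $\epsilon$-encoding of capacity at most $\mathsf{IC}_\epsilon(f)+\eta$. Mix in, with a flag and with probability $\eta$, the encoding that reveals $x$. The new encoding has error at most $(1-\eta)\epsilon$ and capacity
$$\chi\le\mathsf{IC}_\epsilon(f)+\eta+\eta\log|\mathcal X|.$$
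Apply Lemma 2 with $\delta=\eta\epsilon/2$, and fix $b$.

Alice divides her input into $\lceil k/b\rceil$ blocks, padding the last, and stacks the blocks by Lemma 1. Bob knows every block before the one containing $j$. He extracts the state of that block, applies $\mathcal D$, and measures the position of $x_j$.

The error is at most $(1-\eta)\epsilon+\delta<\epsilon$. The cost is at most
$$\lceil\log\dim E\rceil+\lceil k/b\rceil\, b(\chi+\delta),$$
and $E$ does not depend on $k$. Let $k\to\infty$ and then $\eta\to0$.

**Upper bound with entanglement.** It suffices to treat $f^{[k]}$. Apply Lemma 2 to the same encoding with $b=k$, and let $C$ have $c$ qubits. We use rejection sampling, as in [JRS08].

The players share $\lceil2^c\ln(1/\delta)\rceil$ maximally entangled states of local dimension $\dim(C\otimes E)$. Alice measures the complex conjugate of the projector $V_{\mathbf x}V_{\mathbf x}^\dagger$ on each of her halves. Each trial succeeds with probability $2^{-c}$, and then leaves Bob with $V_{\mathbf x}\pi V_{\mathbf x}^\dagger$. All trials fail with probability at most $\delta$.

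By superdense coding, Alice names the first success with $c/2+O_\delta(1)$ qubits. Bob proceeds as before, with error at most $(1-\eta)\epsilon+2\delta=\epsilon$. Again let $k\to\infty$ and then $\eta\to0$. ∎

**Remark.** The unassisted protocol has error bounded away from $\epsilon$, uniformly in $k$. Newman's argument [New91] therefore removes its coins at a cost of $O(\log k)$ bits, for fixed $f$, $\epsilon$ and $\eta$. The rate is the same when the players share nothing.

**Corollary 1.** *For every function $f$, possibly partial, $\mathsf{IC}_{1/3}(f)=\Theta(\mathsf Q^{1,\mathsf{ent}}(f))$. If $f$ is Boolean and $\mathsf Q^1(f)=q\ge1$, then $\mathsf Q^1(f^{(k)})=\Omega(q+k\log q)$.*

*Proof.* If $y$ alone determines the value of $f$ on the promise, all these complexities vanish. Otherwise Bob must distinguish some two of Alice's inputs, so $\mathsf{IC}_{1/3}(f)=\Omega(1)$.

Bob's state in an assisted protocol is an encoding, so $\mathsf{IC}_{1/3}(f)\le2\mathsf Q^{1,\mathsf{ent}}(f)$. Conversely, Fact 2 gives an assisted protocol with error $2/5$ and cost $O(\mathsf{IC}_{1/3}(f))$. A majority vote reduces the error to $1/3$.

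For Boolean $f$, Fact 3 gives $\mathsf Q^{1,\mathsf{ent}}(f)=\Omega(\log q)$. Theorem 1 then gives the term $k\log q$. Fixing $j=1$ gives the term $q$. ∎

## 4 Direct Sum without the Prefix

### 4.1 Shifted Equality

Let $n=2^r-1$ and $m=54n^3$. Let $G=\mathbb F_3^m\times\mathbb F_3^m\times\mathbb F_3$ be the Heisenberg group, with product
$$(a,b,c)(a',b',c')=(a+a',\,b+b',\,c+c'+a\cdot b').$$
The element $\zeta=(0,0,1)$ is central and has order 3. We use the standard fact that every irreducible representation in which $\zeta$ acts nontrivially has dimension $3^m$.

An *array* is a map $\mathbb F_2^r\to G$. Alice's input is a pair of arrays $x=(g,h)$. For each $s\in\mathbb F_2^r$ it defines an array $w_s(x)$ by
$$w_s(x)(v)=g(v)h(v+s).$$
Bob's input is a shift $s$ and an array $w$. Following [AKLN26], let $\mathsf{SE}_n(x,(s,w))=1$ if $w=w_s(x)$, and $0$ otherwise. The inputs have $O(n^4)$ bits.

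**Theorem 2.** *For all large $n=2^r-1$ and all $k\ge1$,*
$$\mathsf Q^1(\mathsf{SE}_n^{[k]})=\Theta(kn),\qquad\mathsf Q^1(\mathsf{SE}_n^{(k)})=O(n^4+k\log n).$$

*Proof of the upper bounds.* For $\mathsf{SE}_n^{[k]}$, Alice sends a two-bit public-coin hash of each of the $k(n+1)$ arrays $w_s(x_j)$.

For $\mathsf{SE}_n^{(k)}$, let $E$ have a basis indexed by arrays, so that it has $O(n^4)$ qubits. For an array $a$ and a shift $t$, let $U(a,t)$ be the permutation of this basis that sends the array $\xi$ to $v\mapsto a(v)\xi(v+t)$. Write $h^{-1}$ for the pointwise inverse of $h$, and define
$$V_x=2^{-(r+1)/2}\sum_t\Big(|0,t\rangle\otimes U(g,t)+|1,t\rangle\otimes U(h^{-1},t)\Big).$$
Bob measures the $\pm1$-valued observable $O=T+T^\dagger$, where
$$T=\sum_t|0,t+s\rangle\langle1,t|\otimes U(w,s).$$

We have $U(w,s)U(h^{-1},t)=U(a,t+s)$ with $a(v)=w(v)h(v+s)^{-1}$. The normalized trace of $U(g,t+s)^\dagger U(a,t+s)$ is $1$ if $a=g$ and $0$ otherwise. Hence
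$$\operatorname{Tr}(OV_x\pi V_x^\dagger)=\mathsf{SE}_n(x,(s,w)).$$
The players run Lemma 1 twice, independently, and Bob accepts if both outcomes are $+1$. The error is at most $1/4$. ∎

### 4.2 The lower bound

We take from [AKLN26] the idea of randomizing Bob's array by powers of $\zeta$, and the one-instance case of Lemma 3 below. Their proof expands a moment of order comparable to the message length and pays a factor of the message dimension for each matrix in the product. For $k$ instances this loss is exponential in $k^2$, which is too much.

We instead use Fact 1 to group the operators by shift, so that the number of dimension factors does not depend on $k$. Fact 1 was used to handle dependent random matrices in [GLSS18].

**Lemma 3.** *Let $\ell$ be a nonzero linear functional on $\mathbb F_2^r$, and let $x_1,\dots,x_t$ be independent uniform inputs. For $c\in\{0,1\}$, let $\Phi_c$ be a complex function of the arrays $w_s(x_i)$ with $\ell(s)=c$. Suppose that for each $i$, multiplying all arguments of $\Phi_1$ that come from $x_i$ by $\zeta$ multiplies $\Phi_1$ by a constant different from $1$. Then*
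$$|\mathbb E\,\Phi_0\Phi_1|\le3^{-mt}\max|\Phi_0|\max|\Phi_1|.$$

*Proof.* Let $(\alpha_0,\alpha_1,\beta_0,\beta_1)\in G^4$ act on an input by
$$g(v)\mapsto g(v)\alpha_{\ell(v)}^{-1},\qquad h(v)\mapsto\beta_{\ell(v)}h(v).$$
Acting on each input separately gives a unitary representation of $\Gamma^4$, where $\Gamma=G^t$, on the functions of $(x_1,\dots,x_t)$. The function $\overline{\Phi_0}$ is fixed by all elements $(\alpha,\beta,\alpha,\beta)$. The function $\Phi_1$ is fixed by all elements $(\alpha,\beta,\beta,\alpha)$.

Decompose the representation into orthogonal irreducible subspaces, and consider one in which both functions have nonzero components. By Schur's lemma it has the form $\theta\otimes\theta\otimes\bar\theta\otimes\bar\theta$ for an irreducible representation $\theta$ of $\Gamma$. The two components are multiples of $\Omega_{13}\otimes\Omega_{24}$ and $\Omega_{14}\otimes\Omega_{23}$, where $\Omega$ is the maximally entangled unit vector. These vectors have inner product $1/\dim\theta$.

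Write $\theta=\theta_1\otimes\dots\otimes\theta_t$. The element $(1,1,\zeta,\zeta)$ in coordinate $i$ multiplies every $w_s(x_i)$ by $\zeta$, so it acts on $\Phi_1$ by a scalar other than $1$. Thus $\theta_i(\zeta)\ne I$ for all $i$, and $\dim\theta=3^{mt}$. Summing over the subspaces with Cauchy–Schwarz proves the lemma. ∎

**Lemma 4.** *If $e:\mathbb F_2^r\setminus\{0\}\to\mathbb F_3$ is not identically zero, then $\sum_{s:\ell(s)=1}e(s)\ne0$ for some nonzero linear functional $\ell$.*

*Proof.* Put $e(0)=0$. If all these sums vanish, then $\sum_s(-1)^{\ell(s)}e(s)$ is the same for every $\ell$, including $\ell=0$. Fourier inversion is valid because $2^r$ is invertible modulo 3. It shows that $e$ vanishes away from $0$. ∎

*Proof of the lower bound in Theorem 2.* Consider a protocol for $\mathsf{SE}_n^{[k]}$ whose messages $\rho_{\mathbf x}$ have dimension $d$. We may assume $d\le2^{kn}$. Let $\Lambda_{js}(w)$ be Bob's accepting measurement operator, and put
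$$A_{js}(w)=\Lambda_{js}(w)-\frac13\sum_{\phi\in\mathbb F_3}\Lambda_{js}(\zeta^\phi w).$$
Then $\|A_{js}(w)\|\le1$, and $A_{js}(\zeta^\phi w)$ has mean zero for uniform $\phi$.

Bob must accept $w_s(x_j)$ and reject its multiples by $\zeta$ and $\zeta^2$. We can therefore fix the coins so that, for uniform $\mathbf x$, $j$ and $s\ne0$,
$$\mathbb E\operatorname{Tr}\rho_{\mathbf x}A_{js}(w_s(x_j))\ge\frac23\cdot\frac23-\frac23\cdot\frac13=\frac29.$$
Number the nonzero shifts $1,\dots,n$ and let $\lambda=1/18$. By Jensen's inequality,
$$\mathbb E_{\mathbf x}\operatorname{Tr}\exp\Big(\lambda\sum_{s,j}A_{js}(w_s(x_j))\Big)\ge e^{4\lambda^2kn}.\tag{1}$$

Fix $z$ with real part $1/2$. For $\phi\in\mathbb F_3^{k\times n}$ define
$$L_s=\prod_{j=1}^k\exp\big(z\lambda A_{js}(\zeta^{\phi_{js}}w_s(x_j))\big),\qquad F(\phi)=\mathbb E_{\mathbf x}\|L_1\cdots L_n\|_2^2 .$$
By Fact 1, the left side of (1) is at most an average of $F(0)$ over $z$. We bound $F(0)$ uniformly in $z$.

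Let $\omega=\exp(2\pi\mathrm i/3)$ and expand $F(\phi)=\sum_e\hat F(e)\omega^{e\cdot\phi}$, where $e$ ranges over $\mathbb F_3^{k\times n}$. Then $F(0)=\sum_e\hat F(e)$. The *support* of $e$ is its set of nonzero rows. Call $e$ *light* if its support has size at most $\lambda k$, and *heavy* otherwise.

**Claim 1.** $\big|\sum_{e\text{ light}}\hat F(e)\big|\le3^k\,d\,\exp(2\lambda^2kn)$.

*Proof.* For $T\subseteq[k]$, let $P_T$ be the average of $F(\phi)$ when the rows in $T$ are zero and the other rows are uniform. It equals the sum of $\hat F(e)$ over all $e$ with support inside $T$.

For fixed $\mathbf x$, the $kn$ factors $Y=\exp(z\lambda A)$ in the product are independent, and $YY^\dagger=\exp(\lambda A)$. For rows in $T$ we have $YY^\dagger\le \exp(\lambda) I$. For the other rows, $\exp(\lambda A)\le I+\lambda A+\lambda^2I$ gives $\mathbb E\,YY^\dagger\le \exp(\lambda^2)I$.

Remove the factors one at a time from the right, using $\mathbb E_Y\|XY\|_2^2\le\|\mathbb E\,YY^\dagger\|\,\|X\|_2^2$. For $|T|\le\lambda k$ this gives
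$$0\le P_T\le d\exp(\lambda n|T|+\lambda^2kn)\le d\exp(2\lambda^2kn).$$
By inclusion–exclusion, the sum in the claim equals $\sum_{|S|\le\lambda k}\sum_{T\subseteq S}(-1)^{|S\setminus T|}P_T$. It has at most $3^k$ terms. ∎

**Claim 2.** $\sum_{e\text{ heavy}}|\hat F(e)|\le1$.

*Proof.* Fix a heavy $e$. There are $n$ nonzero functionals. By Lemma 4, one of them, $\ell$, satisfies $\sum_{s:\ell(s)=1}e_{js}\neq0$ for a set of $t\ge\lambda k/n$ rows $j$.

Expand $\operatorname{Tr}(L_1\cdots L_nL_n^\dagger\cdots L_1^\dagger)$ in matrix entries. This gives $d^{2n}$ terms of the form $\prod_s\psi_s$, where $\psi_s$ is an entry of $L_s$ times an entry of $L_s^\dagger$. So $\psi_s$ depends only on the $k$ arrays $\zeta^{\phi_{js}}w_s(x_j)$, and $|\psi_s|\le \exp(\lambda k)$.

Different $s$ involve different columns of $\phi$. The Fourier coefficient at $e$ of such a term is therefore $\prod_s\tilde\psi_s(w_s(x_1),\dots,w_s(x_k))$, where
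$$\tilde\psi_s(a_1,\dots,a_k)=\mathbb E_\phi\,\omega^{-\sum_je_{js}\phi_{js}}\,\psi_s(\zeta^{\phi_{1s}}a_1,\dots,\zeta^{\phi_{ks}}a_k).$$
Multiplying $a_j$ by $\zeta$ multiplies $\tilde\psi_s$ by $\omega^{e_{js}}$.

Fix the inputs outside the $t$ chosen rows. Lemma 3 applies to $\Phi_c=\prod_{s:\ell(s)=c}\tilde\psi_s$, and $mt\ge3kn^2$. Hence
$$|\hat F(e)|\le d^{2n}\exp(\lambda kn)\,3^{-mt}\le4^{kn^2}\exp(kn/18)\,27^{-kn^2}.$$
There are at most $3^{kn}$ choices of $e$, and $3\cdot4\cdot \exp(1/18)<27$. ∎

Combining (1) with the two claims,
$$e^{4\lambda^2kn}\le1+3^kd\,e^{2\lambda^2kn}\le 6^kd\,e^{2\lambda^2kn}.$$
Thus $\ln d\ge k(n/162-\ln6)$, which is $\Omega(kn)$ for large $n$. ∎

## 5 Many Instances for the Price of One

### 5.1 An entropy inequality for small registers

In this subsection $G$ and $D$ are as in Fact 5, $M$ is a register of dimension $d$, and
$$\kappa=15\,d^6D^{-1/10}.$$

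**Lemma 5.** *Let $a,b\in G$ be independent and uniform, let $c=ab$, and let the state of $M$ depend arbitrarily on $(a,b)$. Then*
$$I(a:M)+I(b:M)+I(c:M)\le I(a,b:M)+\kappa.$$

*Proof.* We work in nats. Put $\eta=D^{-1/5}$, and first assume that every conditional state satisfies $\rho_{a,b}\ge(\eta/d)I$. Let $\alpha_a$, $\beta_b$ and $\gamma_c$ be the states conditioned on $a$, $b$ and $c$ alone, and let $\rho$ be the average state. Put
$$H_{a,b}=\ln\alpha_a-\ln\rho+\ln\beta_b-\ln\rho+\ln\gamma_{ab}.$$
By the Gibbs and Jensen inequalities,
$$I(a:M)+I(b:M)+I(c:M)-I(a,b:M)=\mathbb E\operatorname{Tr}\rho_{a,b}(H_{a,b}-\ln\rho_{a,b})\le\ln\mathbb E\operatorname{Tr}e^{H_{a,b}}.$$
Fact 1 gives
$$\operatorname{Tr}e^{H_{a,b}}\le\int\operatorname{Tr}\big(\alpha_aN_b\gamma_{ab}N_b^\dagger\big)\,d\nu,\qquad N_b=\rho^{-z}\beta_b^z\rho^{-z}.$$

If $ab$ were replaced by an independent uniform element, the expectation of the integrand would be
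$$\mathbb E_b\operatorname{Tr}(\rho N_b\rho N_b^\dagger)=\mathbb E_b\|\beta_b^z\|_2^2=1.$$
In matrix entries, the integrand is a sum of $d^4$ terms $\psi_1(a)\psi_2(b)\psi_3(ab)$. Here $|\psi_1|,|\psi_3|\le1$ and $|\psi_2|\le\|N_b\|^2\le d^2/\eta^2$. By Fact 5,
$$\mathbb E\operatorname{Tr}e^{H_{a,b}}\le1+d^6\eta^{-2}D^{-1/2}=1+d^6D^{-1/10}.$$

For general states, obtain $M'$ from $M$ by substituting the maximally mixed state with probability $\eta$. The bound just proved applies to $M'$, and $I(a,b:M')\le I(a,b:M)$.

Let $Z$ be any of $a,b,c$. The register $M'$, together with the bit recording the substitution, has information $(1-\eta)I(Z:M)$ about $Z$. That bit has entropy at most $2\sqrt\eta$, so
$$I(Z:M)\le I(Z:M')+\eta\ln d+2\sqrt\eta.$$
The total loss is at most $(d^6+3\ln d+6)D^{-1/10}\le10d^6D^{-1/10}$ nats, which is less than $\kappa$ bits. ∎

**Lemma 6.** *Let the state of $M$ depend on independent uniform elements $u_v\in G$. For disjoint nonempty index sets $A$ and $B$,*
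$$\sum_{v\in A,\,v'\in B}I(u_vu_{v'}^{-1}:M)\le\log d+|A||B|\kappa.$$

*Proof.* For a nonempty set $S$, let $R_S=(u_vu_{v'}^{-1})_{v,v'\in S}$. For disjoint nonempty $S$ and $T$, define the symmetric quantity
$$J(S,T)=I(R_{S\cup T}:M\mid R_S,R_T).$$
We claim that for disjoint nonempty $S,S',T$,
$$J(S,T)+J(S',T)\le J(S\cup S',T)+\kappa.\tag{2}$$

Choose $s\in S$, $s'\in S'$ and $t\in T$. Put $a=u_su_{s'}^{-1}$, $b=u_{s'}u_t^{-1}$ and $c=ab=u_su_t^{-1}$. The pair $(a,b)$ is uniform and independent of $R=(R_S,R_{S'},R_T)$. By this independence,
$$J(S,T)\le I(c:M\mid R),\qquad J(S',T)\le I(b:M\mid R).$$
By the chain rule,
$$J(S\cup S',T)=I(a,b:M\mid R)-I(a:M\mid R).$$
Lemma 5, applied for each value of $R$, proves (2).

The sum in the lemma is $\sum J(\{v\},\{v'\})$. For each $v'$, use (2) to merge the elements of $A$. Then merge the elements of $B$. Fewer than $|A||B|$ steps lead to $J(A,B)$, which is at most $\log d$. ∎

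### 5.2 Hidden matching over a group

Let $G=\mathrm{SL}_2(\mathbb F_p)$ for a prime $p$ with $2^n<p<2^{n+1}$, so that $D\ge2^{n-1}$. The partial function $\mathsf{GM}_n$ is a group-valued variant of Boolean Hidden Matching [GKKRW08].

Alice receives $u_1,\dots,u_{4n}\in G$. Bob receives a list $\mathcal P$ of $n$ disjoint ordered pairs $(v_i,v_i')$ of distinct indices, and labels $w_1,\dots,w_n\in G$. The value is $1$ if $w_i=u_{v_i}u_{v_i'}^{-1}$ for every $i$, and $0$ if this holds for no $i$. The inputs have $O(n^2)$ bits.

**Theorem 3.** *For all large $n$ and all $k\ge1$, $\ \mathsf Q^1(\mathsf{GM}_n^{(k)})=\Theta(n+k\log n)$.*

*Proof.* **Upper bound.** Let $E=\mathbb C^G$, which has $O(n)$ qubits, and let $U$ be the left regular representation. Put
$$V_u=\frac1{\sqrt{4n}}\sum_v|v\rangle\otimes U(u_v),\qquad T=\sum_i|v_i\rangle\langle v_i'|\otimes U(w_i).$$
The pairs are disjoint, so the observable $O=T+T^\dagger$ has norm 1. Its expectation in $V_u\pi V_u^\dagger$ is $1/(2n)$ times the number of correct labels. This is $1/2$ on $1$-inputs and $0$ on $0$-inputs. A constant number of independent runs of Lemma 1 distinguishes the two cases, at total cost $O(n+k\log n)$.

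**Lower bound.** By Corollary 1 it suffices to show $\mathsf Q^1(\mathsf{GM}_n)>n/100$. Suppose a protocol has a message $M$ of $q\le n/100$ qubits.

Choose $u$ and $\mathcal P$ independently and uniformly. We compare correct labels $w$ with independent uniform labels. The latter give a $0$-input except with probability $n/|G|$. We can therefore fix the coins so that the two acceptance probabilities differ by at least $1/4$.

Given $\mathcal P$, the correct labels are themselves uniform. So the relative entropy between Bob's two views is $I(w:M\mid\mathcal P)$, computed for correct labels. Pinsker's inequality gives
$$I(w:M\mid\mathcal P)\ge1/8.$$

Let $Z_i$ consist of the elements $u_v$ at the endpoints of the first $i-1$ pairs. Given $\mathcal P$, it determines $w_{<i}$ and is independent of $w_i$. Hence
$$I(w:M\mid\mathcal P)=\sum_iI(w_i:M\mid\mathcal P,w_{<i})\le\sum_iI(w_i:M\mid\mathcal P,Z_i).$$

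Fix the first $i-1$ pairs and $Z_i$. At least $2n$ indices remain, and their group elements are independent and uniform. The $i$-th pair can be sampled by choosing two random disjoint $n$-sets of remaining indices, and then a random index from each. The later pairs do not affect the $i$-th term. By Lemma 6, this term is at most $q/n^2+\kappa$. Therefore
$$\frac18\le\frac qn+n\kappa\le\frac1{100}+15n\cdot2^{\,0.06n-0.1(n-1)},$$
which is false for large $n$. ∎

**Remarks.**

1. In Theorem 1, the size of $E$ depends on the dimension of a near-optimal encoding. We do not bound the speed of convergence in terms of the input length.
2. Theorems 2 and 3 concern different functions. We do not prove a lower bound of order $kn$ for $\mathsf{GM}_n^{[k]}$.
3. Theorem 2 is a Direct Sum theorem for one function. We make no claim about $\mathsf Q^1(f^{\oplus k})$ for general $f$.
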